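\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbf{R}}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{assE}{Assumption E}
\newtheorem*{assMP}{Assumption MP}
\newtheorem*{assO}{Assumption O}

\title{Global Identification of Probit Selection into Multiple Treatments\\ from Randomized Offers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a discrete instrument point identifies, up to scale, a multinomial probit model of selection into $K+1$ treatments with an unrestricted nonsingular covariance matrix. The instrument has a control value and $K$ offers, each of which raises the utility of one treatment by an unknown amount. With three treatments, the model is globally identified at every parameter value. It also generates, exactly once, every array of positive choice probabilities in which each offer draws from both other treatments. With any number of treatments, the model is globally identified when the offers are small enough. It is globally identified at almost every parameter value, whatever the size of the offers, if the remaining treatment also has an offer or if two covariate cells share the covariance matrix. Behind these two results is an inversion theorem: shares and their first derivatives determine the covariance matrix through a strictly concave program. We also settle a rank condition that \citet{knp} left open for their Head Start model. It holds everywhere if the unobserved lottery for competing preschools has offer probability zero or one. For every probability in between, both the rank condition and identification fail at some parameter values.
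\end{abstract}

\section{Introduction}\label{sec:intro}

With a binary treatment, the selection model of an instrumental variable analysis is known as soon as the propensity scores are. Writing it as a probit costs nothing \citep{vytlacil,kw19}, and what remains is a linear problem in the marginal treatment responses \citep{mst}. With several unordered treatments, selection also depends on the joint distribution of several unobservables. That distribution determines who switches between which treatments. It can be recovered from rich continuous instruments \citep{ls}, but an experiment usually has only a few arms.

\citet[][KNP hereafter]{knp} deal with this by assuming that the selection model is identified up to a finite-dimensional parameter. They compute bounds at each value of that parameter and report the union. For multinomial choice, their leading specification is the probit, and the parameter describes the dependence among the unobservables. They remark that restrictions on how the instrument enters may identify some of this dependence. For the three-treatment model of \citet{kw16}, they obtain such a result from a rank condition that they check numerically. They leave its proof open, noting that the Mills ratio arguments available for binary choice have no evident multinomial counterpart.

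In this paper, we show that randomized offers can identify the entire selection model, including an unrestricted covariance matrix. We consider the standard encouragement design. There are $K+1$ treatments, a control arm, and $K$ offers, each raising the utility of one treatment by an unknown amount. Identification is always up to the scale of utility. By global identification we mean that no other parameter value, however distant, gives the same choice probabilities.

Our first result covers three treatments completely. The map from probit parameters to choice probabilities is a diffeomorphism onto the interior of the set allowed by the monotonicity condition of \citet{klm}. The model is therefore identified at every parameter value, for offers of any size. Moreover, inside that set normality places no restriction on the choice probabilities.

Our second result holds for any number of treatments. \citet{hm} and \citet{berry} recover mean utilities from shares when the distribution of the unobservables is known. We show that shares and the substitution matrix, at a single point, recover both the mean utilities and the covariance matrix. The latter is the unique solution of a strictly concave program.

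Our third result carries this inversion over to discrete instruments. For any $K\ge2$, the $K+1$ instrument values globally identify the model if the offers are small enough. For offers of arbitrary size, identification is global at almost every parameter value, provided that the remaining treatment also has an offer or that two covariate cells share the covariance matrix. Whenever the model is identified, the union in KNP has one term. If the marginal treatment responses are also linear, then small or generic offers point identify all average treatment effects.

Finally, we decide the rank condition of KNP. It is true in the model that \citet{kw16} estimate. It is false, on the parameter space where KNP state it, whenever the unobserved lottery for competing preschools is nondegenerate.

The normalizations needed in a multinomial probit are well understood \citep{bunch}, and \citet{keane} shows how fragile its identification is without exclusion restrictions. Global results with discrete instruments are available for binary treatments \citep{hv} and for ordered and continuous ones \citep{cfhw}. \citet{cdfm} identify a general probit from choices out of all three-element menus, using a planar representation like the one in our first proof. Here the menu is fixed, and all treatments remain available in every arm. \citet{cotton} gives a recent treatment of probit share inversion for a given covariance matrix. We are not aware of an earlier global identification result for the covariance matrix in an encouragement design.

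Our inversion theorem uses the matrix-valued Pr\'ekopa theorem of \citet{raufi}; see also \citet{ce}. Its closest antecedent is in the theory of spin glasses. \citet[][Proposition 5.5 and Remark 5.6]{chi} prove that the expected log-sum-exp of a Gaussian vector is concave in its covariance, under a symmetry that in our language makes all shares equal. The weak inequality in Step 1 of Appendix \ref{A:inversion} is the same phenomenon, and we do not claim that idea as new. Identification needs a strict inequality, for the maximum itself and at arbitrary shares, which we prove by a maximum principle.

Section \ref{sec:setup} describes the model, and Section \ref{sec:id} states the identification results. Section \ref{sec:hs} turns to the Head Start model, and Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{A:proofs}.

\section{Setup}\label{sec:setup}

\subsection{Observed and Potential Variables}

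We observe an outcome $Y$, a treatment $D\in\mathcal D=\{0,\dots,K\}$ with $K\ge2$, and an instrument $Z\in\{0,\dots,K\}$ that takes each value with positive probability. Potential treatments $D(z)$ and integrable potential outcomes $Y(d)$ generate them through $D=D(Z)$ and $Y=Y(D)$. Selection is driven by a vector of unobservables $U=(U_1,\dots,U_K)$. Everything is conditional on a covariate cell unless we say otherwise.

\begin{assE}[Exogeneity]
$(U,Y(0),\dots,Y(K))$ is independent of $Z$.
\end{assE}

\subsection{Selection Model}

\begin{assMP}[Multinomial Probit]
$D(z)=\argmax_{d\in\mathcal D}\{g_d(z)-U_d\}$, where $g_0(z)=U_0=0$ and $U\sim N(0,\Sigma)$ with $\Sigma$ positive definite.
\end{assMP}

Write $g(z)=(g_1(z),\dots,g_K(z))$. Let $\iota_1,\dots,\iota_K$ be the coordinate vectors of $\R^K$, and let $\iota_0=-(1,\dots,1)$. Moving the mean utilities along $\iota_d$ favors treatment $d$ and leaves all other comparisons unchanged.

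\begin{assO}[Offers]
$g(0)=g$ and $g(z)=g+\zeta_z\iota_z$ for $z=1,\dots,K$, where $g\in\R^K$ and $\zeta_z>0$ are unknown.
\end{assO}

We fix the scale of utility by $\tr\Sigma=1$. The selection parameter is then $\theta=(g,\Sigma,\zeta)$, and it ranges over the convex set
\[
\Theta=\R^K\times\{\Sigma\succ0:\tr\Sigma=1\}\times(0,\infty)^K .
\]
Let $H(\theta)$ be the array of choice probabilities $P_{d|z}=\Pr(D=d\mid Z=z)$. We call $\theta$ \emph{point identified} if no other element of $\Theta$ has the same image under $H$.

Assumptions MP and O imply that an offer can only move people into the offered treatment. This is the monotonicity condition of \citet{klm}. On its own, it implies
\begin{equation}\label{eq:mono}
P_{d|z}\le P_{d|0}\qquad\text{for all } z\ne0 \text{ and } d\ne z ;
\end{equation}
see \citet{bht} on the testable implications of such designs. Let $\mathbf P$ be the set of arrays of positive choice probabilities that satisfy \eqref{eq:mono} strictly. Since $U$ has a positive density, $H(\Theta)\subseteq\mathbf P$.

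\subsection{Shares and Substitution}

For mean utilities $g$, let $V_d=g_d-U_d$ and $W(g,\Sigma)=E[\max_dV_d]$. Let $P_d(g,\Sigma)$ be the probability that $V_d$ is the maximum. The vector of shares is $P=(P_1,\dots,P_K)=\nabla_gW$, and the \emph{substitution matrix} is $S=\nabla^2_gW$.

Raising the utility of $j$ draws people from $k\neq j$ at the rate
\begin{equation}\label{eq:ell}
\ell_{jk}=f_{jk}(0)\,\Pr(V_i<V_j\text{ for all }i\ne j,k\mid V_j=V_k),
\end{equation}
where $f_{jk}$ is the density of $V_j-V_k$. These rates are positive and symmetric in $j$ and $k$. They satisfy $y^\top Sy=\sum_{j<k}\ell_{jk}(y_j-y_k)^2$ with $y_0=0$, so $S$ is positive definite.

For $p$ in the open simplex, define
\begin{equation}\label{eq:Omega}
\Omega(p,\Sigma)=\min_{g\in\R^K}\{W(g,\Sigma)-p^\top g\}.
\end{equation}
This is the generalized entropy of \citet{gs}. The objective is strictly convex and coercive. Its minimizer $g(p,\Sigma)$ is the unique vector of mean utilities with shares $p$.

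\section{Identification}\label{sec:id}

\subsection{Three Treatments}

When $K=2$, both $\Theta$ and $\mathbf P$ have dimension six. Equal dimensions guarantee neither existence nor uniqueness of a solution to the moment equations. The following proposition gives both.

\begin{proposition}\label{prop:three}
Let $K=2$, and let Assumptions E, MP and O hold. Then $H$ is a diffeomorphism from $\Theta$ onto $\mathbf P$. In particular, its Jacobian is nonsingular everywhere and every $\theta\in\Theta$ is point identified.
\end{proposition}

One consequence is computational. If the sample frequencies lie in $\mathbf P$, the likelihood of the choices has exactly one stationary point in $\Theta$, and that point fits the frequencies exactly.

To see the idea of the proof, standardize the unobservables. The model then cuts the plane into three sectors along three rays from a common vertex. The covariance matrix sets the angles between the rays, and an offer slides the vertex along one ray. If we turn the rays while holding the shares fixed, the line through each ray must move at a rate that is explicit in inverse Mills ratios. The control arm shares one of these lines with each offer arm, so two such rates must agree. We show that they cannot agree for two offers at once, unless the angles stay fixed.

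\subsection{Inverting Shares and Substitution}

With more treatments, we first consider the limit of small offers, in which the data reveal derivatives of shares. The pairs $(g,\Sigma)$ and $(P,S)$ have the same dimension when the scale is not normalized. We show that the second determines the first. The argument allows an additional known component in the unobservables.

\begin{proposition}\label{prop:inversion}
Let $U=\eta+\xi$, where $\xi\sim N(0,\Sigma)$ and $\eta$ is independent of $\xi$ with a fixed log-concave distribution. Let $\Sigma$ range over all positive definite matrices.
\begin{enumerate}
\item[(i)] For every $p$ in the open simplex, $\Sigma\mapsto\Omega(p,\Sigma)$ has gradient $\tfrac12S(g(p,\Sigma),\Sigma)$ and a negative definite Hessian.
\item[(ii)] The map $(g,\Sigma)\mapsto(P,S)$ is a diffeomorphism onto an open set. If $(g,\Sigma)$ generates $(p,S)$, then $g=g(p,\Sigma)$ and $\Sigma$ is the unique solution of
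\begin{equation}\label{eq:program}
\max_{\Sigma'\succ0}\ \Big\{\Omega(p,\Sigma')-\tfrac12\tr(S\Sigma')\Big\}.
\end{equation}
\end{enumerate}
\end{proposition}

The probit is the case $\eta=0$. Taking $\eta$ to consist of differences of independent Gumbel variables gives the mixed logit with normal random effects.

In binary choice, $S$ is the density of the unobservable, and its log-concavity is what makes the inverse Mills ratio monotone. The proof uses the corresponding property of the matrix $S$, namely log-concavity in the sense of Nakano. This is the multinomial counterpart of the Mills ratio argument.

\subsection{Any Number of Treatments}

A discrete instrument reveals finite differences rather than derivatives, and the step sizes $\zeta_z$ are unknown. The next proposition handles both complications. Its last part refers to two ways of enlarging the design:
\begin{enumerate}
\item[(a)] There is one more instrument value, with mean utilities $g+\zeta_0\iota_0$ for an unknown $\zeta_0>0$.
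\item[(b)] The design is run in two covariate cells that share $\Sigma$ but have unrelated values of $(g,\zeta)$.
\end{enumerate}
In each case, $\theta$, $\Theta$ and $H$ are enlarged accordingly.

\begin{proposition}\label{prop:general}
Let $K\ge2$, and let Assumptions E, MP and O hold.
\begin{enumerate}
\item[(i)] For every compact set $\mathbf C$ of admissible values of $(g,\Sigma)$, there is $\bar\zeta>0$ such that every $\theta$ with $(g,\Sigma)\in\mathbf C$ and $\max_z\zeta_z\le\bar\zeta$ is point identified.
\item[(ii)] For every $(g,\Sigma)$ and almost every $\zeta$, the Jacobian of $H$ has full column rank.
\item[(iii)] Under either (a) or (b), Lebesgue almost every $\theta$ is point identified.
\end{enumerate}
\end{proposition}

Part (i) restricts only the true parameter. A competing parameter may have large offers or a nearly singular covariance matrix. Part (iii) is also derived from the behavior of small offers, although it does not assume them. We show that an open set of unidentified parameters would produce two covariance matrices that agree for offers of every size. Proposition \ref{prop:inversion} rules this out.

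\subsection{Treatment Effects}

Let $m_d(u)=E[Y(d)\mid U=u]$ be the marginal treatment responses. If $\theta$ is point identified, exactly one value of the selection primitives matches the choice probabilities. Assumption PS of KNP then holds with no free parameter. Under their conditions on $m$, the bounds on a treatment effect come from a single pair of linear programs. No search over the $K(K+1)/2-1$ covariance parameters is needed.

If $m$ is linear, as it is when outcomes and unobservables are jointly normal, we obtain point identification.

\begin{proposition}\label{prop:effects}
Let Assumptions E, MP and O hold, and let $m_d(u)=\alpha_d+\gamma_d^\top u$ for each $d$. For every $(g,\Sigma)$, the following holds for all sufficiently small $\zeta$ and for almost every $\zeta$: if $\theta$ is point identified, then so are all $(\alpha_d,\gamma_d)$, and hence all average treatment effects $\alpha_d-\alpha_{d'}$.
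\end{proposition}

\section{The Head Start Selection Model}\label{sec:hs}

In the application of KNP, families choose among no preschool ($\mathsf n$), Head Start ($\mathsf p$) and competing preschools ($\mathsf c$). Within a cohort, the utilities are
\begin{equation}\label{eq:hs}
V_{\mathsf n}=0,\qquad V_{\mathsf p}=a+\zeta Z-U_{\mathsf p},\qquad V_{\mathsf c}=b+\zeta Z_{\mathsf c}-U_{\mathsf c},
\end{equation}
where $(U_{\mathsf p},U_{\mathsf c})$ is standard bivariate normal with correlation $\rho$. The Head Start offer $Z\in\{0,1\}$ is observed. The competing offer $Z_{\mathsf c}$ is an unobserved Bernoulli variable with mean $\delta$. The two offers and the unobservables are mutually independent.

For fixed $\delta$, let $H_\delta$ map $(a,b,\rho,\zeta)\in\R^2\times(-1,1)\times(0,\infty)$ to the four free choice probabilities. Proposition 7 of KNP supposes that the Jacobian of $H_\delta$ is nonsingular on this domain for every $\delta\in[0,1]$, and concludes that $H_\delta$ is injective. The model estimated by \citet{kw16} has $\delta=0$.

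\begin{proposition}\label{prop:hs}
Consider the model \eqref{eq:hs}.
\begin{enumerate}
\item[(i)] If $\delta\in\{0,1\}$, then $H_\delta$ is a diffeomorphism onto the set of positive choice probabilities with $P_{\mathsf n|1}<P_{\mathsf n|0}$ and $P_{\mathsf c|1}<P_{\mathsf c|0}$.
\item[(ii)] If $\delta\in(0,1)$, then the Jacobian determinant of $H_\delta$ takes both signs. It therefore vanishes somewhere, and $H_\delta$ is not injective.
\end{enumerate}
\end{proposition}

Without rationing, the model is thus globally identified, and it fits any positive choice probabilities in which the offer draws from both alternatives. With rationing, fixing $\delta$ does not always determine the remaining parameters. The union that defines the bounds should then run over all solutions of the selection moments.

The failure is easiest to see when offers are strong. Families with one offer then almost always accept it, and families with two reveal only which preschool they prefer. If $a=b$, they split evenly whatever the value of $\rho$, so information about the correlation is lost. Our proof locates the sign change at large $\zeta$. It does not contradict the numerical check of KNP, which uses a bounded grid, and it does not show that their estimates are affected.

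\section{Conclusion}\label{sec:conclusion}

In a probit model of selection, offers that each target one treatment can reveal the dependence among the unobservables. With three treatments, two offers always do so. With more treatments, they do so when they are small, and at almost every parameter value in a slightly larger design. We have not determined whether, for $K\ge3$, the basic design identifies every parameter value when offers are large. In that case we prove only local identification for almost every $\zeta$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}

\section{Proofs}\label{A:proofs}

\subsection{Preliminaries}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Define
\[
h(t)=\phi(t)/\bar\Phi(t),\qquad e(t)=h(t)-t>0,\qquad v(t)=1-h(t)e(t).
\]
Then $h'=he$, $e'=-v$ and $h''=-v'=h(e^2-v)$. \citet{sampford} shows that $0<h'<1$ and $h''>0$. Hence
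\begin{equation}\label{eq:mills}
0<v<1,\qquad e\text{ and }v\text{ are strictly decreasing},\qquad v<e^2,\qquad (1/e)'<1 .
\end{equation}

Let $\sigma_{jk}$ be the standard deviation of $U_j-U_k$. We have $P_{j|z}\le\Phi((g_j(z)-g_k(z))/\sigma_{jk})$. Therefore, if all choice probabilities are at least $\epsilon>0$, there is $C$ depending only on $\epsilon$ such that
\begin{equation}\label{eq:B1}
|g_j(z)-g_k(z)|\le C\sigma_{jk}\qquad\text{for all }j,k,z .
\end{equation}
Anyone moved from $k$ by the offer for $j$ has $V_k-V_j\in[0,\zeta_j]$ in the control arm. Therefore
\begin{equation}\label{eq:B2}
P_{k|0}-P_{k|j}\le\zeta_j/\sigma_{jk}.
\end{equation}

We also use the global inversion theorem: a proper local diffeomorphism between nonempty open convex sets of the same dimension is a diffeomorphism onto the second set \citep[][Chapter 3]{ap}.

\subsection{Proof of Proposition \ref{prop:three}}\label{A:three}

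We begin with a lemma about the plane. Let $r_0,r_1,r_2$ be the outward unit normals to the sides of a nondegenerate triangle, and let $w_0,w_1,w_2$ be the lengths of those sides. Then $\sum_kw_kr_k=0$. Put $c_{ik}=r_i\cdot r_k$. For $x\in\R^2$, let $t_k=x\cdot r_k$, and write $h_k,e_k,v_k$ for the values of $h,e,v$ at $t_k$. Since $\sum_kw_kt_k=0$, we may define
\[
T=\sum_kw_ke_k=\sum_kw_kh_k .
\]
For $\omega\in\R^3$, let
\[
N_k=\sum_iw_i(\omega_i-\omega_k)e_i,\qquad \Psi_k=h_kN_k/T .
\]
Let $\partial_k$ denote the derivative with respect to $x$ in the direction $r_k$.

\begin{lemma}\label{lem:plane}
Suppose that $\omega_0,\omega_1,\omega_2$ are not all equal.
\begin{enumerate}
\item[(i)] For each $x$, there is at most one $k$ such that $\partial_k\Psi_k$ vanishes somewhere on $\{x+sr_k:s\ge0\}$.
\item[(ii)] If $w_0=w_1$ and $\omega_2=(\omega_0+\omega_1)/2$, then $\partial_0\Psi_0$ vanishes nowhere.
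\end{enumerate}
\end{lemma}

\begin{proof}
For a smooth function $N$ on the plane, differentiating $T=\sum_iw_ih_i$ gives
\begin{equation}\label{eq:G}
G_k[N]:=\frac{T^2}{h_k}\,\partial_k\Big(\frac{h_kN}{T}\Big)=\Gamma_kN+T\,\partial_kN,
\qquad
\Gamma_k=\sum_{i\ne k}w_ih_i(e_k-c_{ik}e_i).
\end{equation}
The zeros of $\partial_k\Psi_k$ are those of $G_k[N_k]$. They do not change if $\omega$ is multiplied by a nonzero constant. Call $k$ \emph{extreme} if $\omega_k$ is a smallest or a largest coordinate of $\omega$. At least two indices are extreme.

\medskip\noindent\emph{Step 1: no acute angle.}
Suppose that $k$ is extreme and that $c_{ik}\le0$ for both $i\ne k$. We may take $\omega_k$ to be smallest. Then $\Gamma_k>0$, $N_k>0$ and $\partial_kN_k=-\sum_iw_i(\omega_i-\omega_k)c_{ik}v_i\ge0$. Hence $G_k[N_k]>0$ everywhere. This proves (i) if no two distinct normals have a positive inner product.

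Otherwise, label the normals so that $c:=c_{01}\in(0,1)$. From $\sum_kw_kr_k=0$,
\begin{equation}\label{eq:cos}
w_2c_{02}=-(w_0+cw_1),\qquad w_2c_{12}=-(w_1+cw_0),\qquad w_2+w_0c_{02}=-w_1c_{12}.
\end{equation}
In particular, $c_{02}<0$, $c_{12}<0$ and $|c_{12}|\ge c|c_{02}|$. Also $\Gamma_2>0$.

\medskip\noindent\emph{Step 2: three inequalities.}
Let $R=w_1e_1+w_2e_2$. We claim that, everywhere,
\begin{equation}\label{eq:three}
G_0[R]>w_0T,\qquad G_0[e_2]>0,\qquad G_0[e_1]>T\big(h_1\min\{ce_1,e_0\}-c\big).
\end{equation}
For the first, put $Q=w_1h_1+w_2h_2$ and $J=w_1ch_1e_1+w_2c_{02}h_2e_2$. Then $\Gamma_0=e_0Q-J$ and $\partial_0R=w_0+J$. Since $T-R=w_0e_0$,
\[
G_0[R]=w_0T+e_0(QR+w_0J).
\]
By \eqref{eq:cos}, $QR+w_0J>w_2h_2e_2(w_2+w_0c_{02})>0$.

For the second, use $\Gamma_0>-w_1c+w_2|c_{02}|h_2e_2$ and $T>w_2e_2$. Since $h_2e_2+v_2=1$,
\[
G_0[e_2]=\Gamma_0e_2+|c_{02}|v_2T>e_2(w_2|c_{02}|-w_1c)=w_0e_2>0 .
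\]

For the third, use $\Gamma_0>w_1h_1(e_0-ce_1)$ and $w_1e_1<T$. These give
\[
G_0[e_1]/T=\Gamma_0e_1/T-cv_1>h_1\min\{e_0-ce_1,0\}-c+ch_1e_1 ,
\]
which is the claim.

\medskip\noindent\emph{Step 3: index $2$ is extreme.}
By Step 1, $G_2[N_2]$ has no zero. After changing the sign of $\omega$ and exchanging the labels $0$ and $1$ if necessary, $\omega_0\le\omega_1\le\omega_2$. Then $N_0=(\omega_1-\omega_0)R+(\omega_2-\omega_1)w_2e_2$, so $G_0[N_0]>0$ by \eqref{eq:three}. This proves (i) in this case.

\medskip\noindent\emph{Step 4: index $2$ is not extreme.}
We may take $\omega_0<\omega_2<\omega_1$ and $w_1(\omega_1-\omega_2)=1$. Let $\beta=w_0(\omega_2-\omega_0)>0$. Then
\[
N_2=e_1-\beta e_0,\qquad N_0=e_1+\beta R/w_0=N_2+\beta T/w_0 .
\]
We claim that at any zero of $G_0[N_0]$,
\begin{equation}\label{eq:zero}
c-\beta>h_1\min\{ce_1,e_0\}\qquad\text{and}\qquad e_1>\beta e_0 .
\end{equation}
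The first inequality follows from \eqref{eq:three}. For the second, fix the point. By \eqref{eq:three}, $G_0[N_0]$ is increasing in $\beta$, so it suffices to show that it is positive when $\beta$ equals the number $e_1/e_0$. For that value, $N_2$ vanishes at the point. Since $G_0[T]=T^2e_0$,
\[
G_0[N_0]/T=\beta v_0-cv_1+\beta Te_0/w_0=e_1\big(T/w_0+v_0/e_0\big)-cv_1 .
\]
Now $T/w_0>\max\{e_0,h_0\}$ and $h_0+v_0/e_0=1/e_0$. The factor in parentheses therefore exceeds $\max\{e_0,1/e_0\}\ge1$. By \eqref{eq:mills}, $v_1<\sqrt{v_1}<e_1$, so the expression is positive. This proves \eqref{eq:zero}.

In particular, a zero of $G_0[N_0]$ requires $\beta<c$. Exchanging the labels $0$ and $1$, and then rescaling $\omega$ by a negative constant, replaces $\beta$ by $1/\beta$. A zero of $G_1[N_1]$ thus requires $1/\beta<c$, and the two cannot both occur. By the same symmetry, it remains only to exclude the pair $\{0,2\}$.

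\medskip\noindent\emph{Step 5: the pair $\{0,2\}$.}
Suppose that $G_0[N_0]$ vanishes at $x^*=x+s_0r_0$ with $s_0\geq0$, and write $t_k^*=x^*\cdot r_k$. We first show that
\begin{equation}\label{eq:barrier}
c\,v(t_1^*-cu)>\beta\,v(t_0^*-u)\qquad\text{for all }u\ge0 .
\end{equation}
Put $\tau=t_1^*-cu$. If $t_0^*-u\ge\tau$, then \eqref{eq:barrier} holds because $\beta<c$ and $v$ is decreasing.

Suppose instead that $t_0^*<\tau+u$. Convexity of $h$ and $(1/e)'<1$ give
\[
h(\tau+cu)\ge h(\tau)\big(1+cu\,e(\tau)\big)\ge c\,h(\tau)\big(1+u\,e(\tau)\big),
\qquad
e(\tau+u)\ge\frac{e(\tau)}{1+u\,e(\tau)} .
\]
Hence $h(t_1^*)e(t_0^*)\ge c\,h(\tau)e(\tau)$. Also $c\,h(t_1^*)e(t_1^*)\ge c\,h(\tau)e(\tau)$, because $he$ is increasing. The first inequality in \eqref{eq:zero} now gives $c-\beta>c(1-v(\tau))$, that is, $\beta<c\,v(\tau)$. As $v<1$, this proves \eqref{eq:barrier}.

By \eqref{eq:barrier}, the function $u\mapsto e(t_1^*-cu)-\beta e(t_0^*-u)$ is increasing. By \eqref{eq:zero}, it is positive at $u=0$. It is therefore positive for all $u\ge0$.

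Now take any point $x+s_2r_2$ with $s_2\ge0$, and set $u=s_0+s_2|c_{02}|$. At this point,
\[
t_0=t_0^*-u,\qquad t_1=t_1^*-cs_0-s_2|c_{12}|\le t_1^*-cu .
\]
Since $e$ and $v$ are decreasing, $e_1>\beta e_0$ and $cv_1>\beta v_0$ there. Thus $N_2>0$ and
\[
\partial_2N_2=|c_{12}|v_1-\beta|c_{02}|v_0\ge|c_{02}|(cv_1-\beta v_0)>0 .
\]
Together with $\Gamma_2>0$, this gives $G_2[N_2]>0$ and completes the proof of (i).

\medskip
For (ii), index $0$ is extreme and $w_2c_{02}=-w_0(1+c_{01})<0$. If $c_{01}\le0$, Step 1 applies. If $c_{01}>0$, we are in Step 4 with $\beta=1>c$, so $G_0[N_0]$ has no zero.
\end{proof}

\paragraph{The Jacobian is nonsingular.}
Use the Cholesky factor of $\Sigma$ to write $-U_d=a_d\cdot X$, with $X\sim N(0,I_2)$ and $a_0=0$. Let $r_k$ and $w_k$ refer to the side of the triangle $a_0a_1a_2$ opposite $a_k$. There is a unique point $x$ at which the three utilities $g_d+a_d\cdot x$ tie. The choice regions are the sectors cut out by the three rays $\{x+sr_k:s\ge0\}$, and ray $k$ separates the two treatments other than $k$. The offer for $k$ leaves the directions unchanged and moves the vertex to $x+s_kr_k$ for some $s_k>0$.

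Consider a smooth path of parameters along which $H$ has derivative zero at the initial point. Dots denote derivatives there. Let $r_k^\perp$ be the counterclockwise rotation of $r_k$ by a right angle, and define $\omega_k$ by $\dot r_k=\omega_kr_k^\perp$. Let $\phi_2$ be the density of $X$. In the control arm, ray $k$ sweeps probability at the rate
\[
\int_0^\infty\phi_2(x+sr_k)\,(\dot x\cdot r_k^\perp+\omega_ks)\,ds=\phi_2(x)\,\frac{\dot x\cdot r_k^\perp+\omega_ke_k}{h_k}.
\]
The derivative of each share is a difference of two of these rates, so all three equal a common value $\phi_2(x)F$. Thus $\dot x\cdot r_k^\perp=Fh_k-\omega_ke_k$. Multiplying by $w_k$ and summing gives $F=\sum_kw_k\omega_ke_k/T$. Hence
\[
\big(x\cdot r_k^\perp\big)^{\textstyle\cdot}=\dot x\cdot r_k^\perp-\omega_kt_k=h_k(F-\omega_k)=\Psi_k(x).
\]

The same calculation applies in arm $k$, at the vertex $x+s_kr_k$. Along the whole path, the two vertices have the same inner product with $r_k^\perp$. Therefore
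\begin{equation}\label{eq:rolle}
\Psi_k(x)=\Psi_k(x+s_kr_k)\qquad\text{for each offered treatment }k .
\end{equation}
By Rolle's theorem, $\partial_k\Psi_k$ has a zero on ray $k$ for both $k=1$ and $k=2$. Lemma \ref{lem:plane}(i) forces $\omega_0=\omega_1=\omega_2$.

The angles of the triangle are then stationary. By the law of sines, so are the ratios of the $\sigma_{jk}$, and $\dot\Sigma$ is a multiple of $\Sigma$. The normalization gives $\dot\Sigma=0$. As $S$ is nonsingular, $\dot g(z)=0$ for every $z$, so $\dot\theta=0$.

\paragraph{The map is proper.}
Let $H(\theta_n)$ converge to a point of $\mathbf P$. For each offered $j$ and each $k\ne j$, \eqref{eq:B1} bounds $\zeta_j/\sigma_{jk}$ above, and \eqref{eq:B2} bounds it away from zero. Hence $\sigma_{01},\zeta_1,\sigma_{12},\zeta_2,\sigma_{02}$ are all of the same order. Since $\sigma_{01}^2+\sigma_{02}^2=1$, they are bounded and bounded away from zero. By \eqref{eq:B1}, $g_n$ is bounded. We may therefore pass to a convergent subsequence. In the limit, ties have probability zero, so the limiting model generates the limiting choice probabilities.

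Suppose that the limit of $\Sigma_n$ is singular. Then $a_0,a_1,a_2$ are distinct collinear points. In every arm, the choice regions are three consecutive nonempty intervals of one normal variable. At least one of the two outer treatments has an offer. That offer does not move the boundary between the other two treatments, so it leaves the share of the other outer treatment unchanged. This contradicts the definition of $\mathbf P$.

The limit thus lies in $\Theta$, and $H:\Theta\to\mathbf P$ is proper. The global inversion theorem completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:inversion}}\label{A:inversion}

A $C^2$ function $M$ from $\R^n$ to positive definite matrices is \emph{Nakano log-concave} if, at every point and for all vectors $y_1,\dots,y_n$,
\begin{equation}\label{eq:nakano}
\sum_{j,k}y_k^\top\big(\partial_j\partial_kM-\partial_kM\,M^{-1}\partial_jM\big)y_j\le0 .
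\end{equation}
Here $\partial_j$ is a coordinate derivative. We use two facts from \citet[][Proposition 2.1(iv) and Theorem 1.2]{raufi}; the second is also Theorem 1 of \citet{ce}. First, the property is preserved under multiplication by a smooth positive log-concave function. Second, if $M(g,y)$ is Nakano log-concave in $(g,y)$ and integrable in $y$ for each $g$, then $\int M(g,y)\,dy$ is Nakano log-concave in $g$.

For a symmetric matrix $A$, let $\mathcal L_A=\sum_{i,j}A_{ij}\partial_i\partial_j$. Suppose that $M=\nabla^2F$, and let $A$ be the symmetric part of the matrix with columns $y_j$. The left side of \eqref{eq:nakano} then equals
\begin{equation}\label{eq:N}
\mathcal N_F(A)=\mathcal L_A^2F-(\nabla\mathcal L_AF)^\top M^{-1}\nabla\mathcal L_AF=\min_{u\in\R^K}(\mathcal L_A+u^\top\nabla)^2F .
\end{equation}

\paragraph{Step 1: $\mathcal N_W\le0$.}
Let $F(g)=\log(1+\sum_{d\ge1}\exp g_d)$. Its derivatives are the cumulants of a random vector $X$ that takes the values $0,\iota_1,\dots,\iota_K$ with logit probabilities. Let $Q=(X-EX)^\top A(X-EX)$. Then
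\[
M=\mathrm{Var}(X),\qquad \nabla\mathcal L_AF=\mathrm{Cov}(X,Q),\qquad \mathcal L_A^2F=\mathrm{Var}(Q)-2\tr(AMAM).
\]
The values of $X$ are affinely independent, so $Q$ is an affine function of $X$. Hence $\mathcal N_F(A)=-2\tr(AMAM)\le0$. The Hessian of $F$ is thus Nakano log-concave, and so is that of $F_\epsilon(g)=\epsilon F(g/\epsilon)$ for $\epsilon>0$.

The density $f$ of $U$ is smooth and positive, with integrable derivatives. It is log-concave by \citet{prekopa}. Applying the two facts to $\nabla^2F_\epsilon(y)f(g-y)$ shows that $\mathcal N_{F_\epsilon*f}\le0$. As $\epsilon\to0$, $F_\epsilon$ converges uniformly to $\max\{0,g_1,\dots,g_K\}$. Every derivative of $F_\epsilon*f$ therefore converges to the corresponding derivative of $W$. Since $S\succ0$, we obtain $\mathcal N_W\le0$.

\paragraph{Step 2: $\mathcal N_W(A)<0$ for $A\ne0$.}
Fix $A$ and $\Sigma$. For $t>0$, let $R(g,t)$ be the value of $\mathcal N_W(A)$ at $(g,t\Sigma)$, and let $u(g,t)$ be the minimizer in \eqref{eq:N}. It solves
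\begin{equation}\label{eq:foc}
\nabla\mathcal L_AW+Su=0 .
\end{equation}
Let $B$ be the Hessian in $g$ of $(\mathcal L_A+u^\top\nabla)W$, computed with $u$ held fixed and evaluated at $u(g,t)$. Differentiating \eqref{eq:foc} gives $\partial u/\partial g=-S^{-1}B$.

The operator $\mathcal H=\partial_t-\frac12\mathcal L_\Sigma$ annihilates $W(g,t\Sigma)$. It therefore annihilates the minimand in \eqref{eq:N} for each fixed $u$. By the envelope theorem, $\partial_tR$ is the $t$-derivative of the minimand. The Hessian of $R$ in $g$ is that of the minimand less $2(\partial u/\partial g)^\top S(\partial u/\partial g)$. Hence
\[
\mathcal HR=\tr(\Sigma BS^{-1}B).
\]

The bilinear form associated with $\mathcal N_W$ takes the value $\tr(A'B)$ at the pair $(A,A')$. By Step 1, it is negative semidefinite. The Cauchy--Schwarz inequality with $A'=B$ gives
\[
\tr(B^2)^2\le\mathcal N_W(A)\,\mathcal N_W(B).
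\]
It follows that $\tr(B^2)$ is at most a constant multiple of $-R$ on each compact set of $(g,t)$. On each such set, the function $\psi=-R\ge0$ thus satisfies $\mathcal H\psi+C\psi\ge0$ for some constant $C$.

By the parabolic strong maximum principle \citep{nirenberg}, a nonnegative function that satisfies this inequality on a cylinder and vanishes at an interior point vanishes on the whole time slice through that point. So if $R(g^*,1)=0$ for one $g^*$, then $R(\cdot,1)\equiv0$.

In that case $B\equiv0$ at $t=1$, and $u$ does not depend on $g$. Equation \eqref{eq:foc} then says that the constant-coefficient operator $\mathcal L_A+u^\top\nabla$ annihilates $P_1,\dots,P_K$. It therefore annihilates $P_0(g)=\Pr(U_d>g_d\text{ for all }d\geq1)$, and also $f=(-1)^K\partial_1\cdots\partial_KP_0$. The Fourier transform of $f$ is nonzero near the origin. Hence $-y^\top Ay+\mathrm i\,u^\top y=0$ for all small real $y$, and $A=0$.

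\paragraph{Step 3: inversion.}
Fix $p$, and move $\Sigma$ in a symmetric direction $A$. At fixed $g$, the derivative of $W$ is $\frac12\mathcal L_AW$. By the envelope theorem, $\dot\Omega=\frac12\mathcal L_AW=\frac12\tr(AS)$. Differentiating $\nabla W=p$ gives $\dot g=-\frac12S^{-1}\nabla\mathcal L_AW$. Therefore
\[
\ddot\Omega=\tfrac14\mathcal L_A^2W+\tfrac12\dot g^\top\nabla\mathcal L_AW=\tfrac14\mathcal N_W(A).
\]
By Step 2, this proves (i).

In the coordinates $(p,\Sigma)$, the map in (ii) is $(p,\Sigma)\mapsto(p,2\nabla_\Sigma\Omega)$. By (i) and convexity of the positive definite cone, it is injective with a nonsingular derivative. The true $\Sigma$ satisfies the first-order condition of the strictly concave program \eqref{eq:program}. This proves (ii). \qed

\subsection{Proof of Proposition \ref{prop:general}}

We first change coordinates. Given control shares $p$ and a covariance matrix $\Sigma$, let $g=g(p,\Sigma)$. The map $s\mapsto P_j(g+s\iota_j,\Sigma)$ has a positive derivative and range $(0,1)$. So for each $q_j\in(-p_j,1-p_j)$, exactly one $s$ changes the share of $j$ by $q_j$. For this $s$, define the diversion ratios
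\[
\Lambda_{jk}(p,\Sigma,q_j)=\frac{p_k-P_k(g+s\iota_j,\Sigma)}{q_j}=\frac1{q_j}\int_0^s\ell_{jk}(g+t\iota_j,\Sigma)\,dt,\qquad k\ne j .
\]
The shares are real analytic in $(g,\Sigma)$. By the analytic implicit function theorem, $\Lambda_{jk}$ is analytic. It extends analytically to $q_j=0$, where it equals $\ell_{jk}/\sum_{i\ne j}\ell_{ji}$.

The map $\theta\mapsto(p,\Sigma,q)$ is a diffeomorphism onto the set where all $q_j>0$. On that set, the choice probabilities and $(p,q,\Lambda)$ determine each other smoothly. As $p$ and $q$ are observed, the question is whether $\Lambda$ determines $\Sigma$.

\begin{lemma}\label{lem:zero}
Fix $p$ and a set $\mathcal J\subset\mathcal D$ of $K$ treatments. On $\{\Sigma\succ0:\tr\Sigma=1\}$, the map $\Sigma\mapsto(\Lambda_{jk}(p,\Sigma,0):j\in\mathcal J,\,k\ne j)$ is injective and has an injective derivative.
\end{lemma}

\begin{proof}
If $\Sigma$ and $\Sigma'$ have the same image, then $\ell'_{jk}=\kappa_j\ell_{jk}$ for $j\in\mathcal J$ and $k\neq j$, with $\kappa_j>0$. By symmetry of the rates, the $\kappa_j$ have a common value $\kappa$. Every pair of treatments meets $\mathcal J$, so $S'=\kappa S$. Replacing $(g',\Sigma')$ by $(\kappa g',\kappa^2\Sigma')$ preserves the shares and divides $S'$ by $\kappa$. Proposition \ref{prop:inversion} gives $\Sigma=\kappa^2\Sigma'$, and the traces give $\kappa=1$.

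Suppose next that the derivative vanishes in a direction $A$ with $\tr A=0$. The same argument gives $\dot S=\kappa S$ for some real $\kappa$. In the direction $\Sigma$, we have $\dot S=-S/2$. Thus $\dot S=0$ in the direction $A+2\kappa\Sigma$, which must be zero by Proposition \ref{prop:inversion}. Taking traces gives $\kappa=0$ and $A=0$.
\end{proof}

\paragraph{Part (i).}
Suppose the claim fails. Then there are $\theta_n\ne\theta_n'$ with $H(\theta_n)=H(\theta_n')$, $\zeta_n\to0$ and $(g_n,\Sigma_n)\to(\bar g,\bar\Sigma)\in\mathbf C$. Bars denote values at this limit, and we suppress $n$. The common data satisfy
\[
p\to\bar p,\qquad q\to0,\qquad \Lambda_{jk}\to\bar\ell_{jk}\Big/\sum_{i\neq j}\bar\ell_{ji}>0 .
\]
In particular, all choice probabilities are bounded away from zero. Constants below do not depend on $n$.

\medskip\noindent\emph{Step 1: the competing model has a single scale.}
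Fix $j\ge1$. Let $\sigma_j=\min_{k\ne j}\sigma'_{jk}$, attained at $k^*$, and let $\pi(s)=P_j(g'+s\iota_j,\Sigma')$. By \eqref{eq:B1}, there is a constant $L$ such that an offer of size $L\sigma_j$ at least halves the share of $k^*$. Hence $\pi(L\sigma_j)\ge p_j+p_{k^*}/2$, and $\zeta_j'<L\sigma_j$ for large $n$. The function $\pi$ is log-concave by \citet{prekopa}. Therefore
\[
\log\Big(1+\frac{q_j}{p_j}\Big)\ge\frac{\zeta_j'}{L\sigma_j}\log\Big(1+\frac{p_{k^*}}{2p_j}\Big),
\qquad\text{so that}\qquad \zeta_j'\le Cq_j\sigma_j .
\]
On the other hand, \eqref{eq:B2} gives $q_j\Lambda_{jk}\le\zeta_j'/\sigma'_{jk}$. So $\sigma'_{jk}/\sigma_j$ is bounded for every $k\ne j$.

This holds for each $j\ge1$, so all the $\sigma'_{jk}$ are of the same order. Since $\tr\Sigma'=1$, they are bounded and bounded away from zero. It follows that $g'$ is bounded, that $\zeta'\to0$, and that $q_j/\zeta_j'$ is bounded away from zero.

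\medskip\noindent\emph{Step 2: its substitution rates converge.}
Along a subsequence, $(g',\Sigma')\to(g^*,\Sigma^*)$. The matrix $\Sigma^*$ may be singular, but all $\sigma^*_{jk}$ are positive. Ties thus have probability zero in the limit, and the limiting shares are $\bar p$.

We claim that the expression \eqref{eq:ell} is continuous at $(g^*,\Sigma^*)$. The conditional law in \eqref{eq:ell} is Gaussian, with mean and covariance continuous in the parameters. Continuity can therefore fail only if, in the limit, some $V_i-V_j$ is almost surely zero given $V_j=V_k$. By Gaussian regression, this means $V_i-V_j=\lambda(V_k-V_j)$ almost surely. Here $\lambda\notin\{0,1\}$, because $\sigma^*_{ij}$ and $\sigma^*_{ik}$ are positive. One of $V_i,V_j,V_k$ is then a strict convex combination of the other two, and its share is zero. This contradicts the positivity of $\bar p$ and proves the claim.

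\medskip\noindent\emph{Step 3: it converges to the truth.}
By Step 2 and the integral formula for $\Lambda_{jk}$, we have $q_j\Lambda_{jk}/\zeta_j'\to\ell^*_{jk}$. By Step 1, $\sum_k\ell^*_{jk}=\lim q_j/\zeta_j'>0$. Hence $\ell^*_{jk}=\kappa_j\bar\ell_{jk}$ with $\kappa_j>0$. By symmetry, the $\kappa_j$ have a common value $\kappa$.

The shares and substitution matrix of $(\kappa g',\kappa^2\Sigma')$ therefore converge to those of $(\bar g,\bar\Sigma)$. The map in Proposition \ref{prop:inversion}(ii) has a continuous inverse, so $\kappa^2\Sigma'\to\bar\Sigma$. The traces give $\kappa=1$.

Thus $(p,\Sigma,q)$ and $(p,\Sigma',q)$ both converge to $(\bar p,\bar\Sigma,0)$. By Lemma \ref{lem:zero}, the map $(p,\Sigma,q)\mapsto(p,q,\Lambda)$ has an injective derivative at that point, so it is injective nearby. Hence $\theta_n=\theta_n'$ for large $n$, a contradiction.

\paragraph{Part (ii).}
Fix $(p,\Sigma)$. The sum of the squared maximal minors of $\partial\Lambda/\partial\Sigma$ is analytic in $q$ on the box $\prod_j(-p_j,1-p_j)$. By Lemma \ref{lem:zero}, it is positive at $q=0$. Its zero set therefore has measure zero.

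\paragraph{Part (iii).}
Fix the control shares, in both cells in case (b). Index the offer arms by $z$. Let $\Lambda_z(\Sigma,q_z)$ be the diversion ratios of arm $z$, and let $\Lambda_{-z}$ collect those of the other arms. In both designs, after any one arm is deleted, some cell still has offers for $K$ distinct treatments. By Lemma \ref{lem:zero} and analyticity, there is thus a dense open set of $(\Sigma,q)$ on which $\partial\Lambda_{-z}/\partial\Sigma$ is injective for every $z$.

Consider the set
\[
\mathcal V=\{(\Sigma,\Sigma',q):\Sigma\ne\Sigma',\ \Lambda(\Sigma,q)=\Lambda(\Sigma',q)\}.
\]
It is the zero set of an analytic map on an open set, and hence a countable union of analytic submanifolds \citep[][Chapter 6]{kp}. Suppose that its projection on $(\Sigma,q)$ has positive measure. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. So on some open box there is a smooth map $\chi$ with $\chi(\Sigma,q)\ne\Sigma$ and
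\begin{equation}\label{eq:section}
\Lambda_z(\chi(\Sigma,q),q_z)=\Lambda_z(\Sigma,q_z)\qquad\text{for all }z .
\end{equation}
We may take the box inside the dense open set above.

Fix $z$, and let $J_{-z}$ be the derivative of $\Lambda_{-z}$ in its covariance argument, evaluated at $(\chi(\Sigma,q),q)$. Differentiating \eqref{eq:section} for the arms other than $z$ gives
\[
J_{-z}\frac{\partial\chi}{\partial\Sigma}=\frac{\partial\Lambda_{-z}}{\partial\Sigma}(\Sigma,q),
\qquad
J_{-z}\frac{\partial\chi}{\partial q_z}=0 .
\]
The first equation shows that the square matrix $\partial\chi/\partial\Sigma$ is invertible, and then that $J_{-z}$ is injective. The second gives $\partial\chi/\partial q_z=0$. This holds for every $z$, so $\chi$ does not depend on $q$.

We have therefore found $\Sigma\ne\Sigma'$ such that, for every $z$, the functions $\Lambda_z(\Sigma,\cdot)$ and $\Lambda_z(\Sigma',\cdot)$ agree on an interval. By analyticity they agree at $q_z=0$, which contradicts Lemma \ref{lem:zero}.

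The unidentified values of $(\Sigma,q)$ thus form a null set for every value of the control shares. The set of all unidentified parameters is $\sigma$-compact, and hence measurable. Fubini's theorem completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:effects}}

At mean utilities $g$, treatment $d$ is chosen when $U\in g+\mathcal C_d$, where $\mathcal C_d$ is a fixed polyhedral cone that contains no line. Let $\mu_d(g)$ and $\Sigma_d(g)$ be the mean and covariance of $U$ given this event. By Assumption E,
\[
E[Y\mid D=d,Z=z]=\alpha_d+\gamma_d^\top\mu_d(g(z)).
\]
Given $\theta$, these equations determine $(\alpha_d,\gamma_d)$ if the matrix with columns $(\mu_d(g+\zeta_z\iota_z)-\mu_d(g))/\zeta_z$ is nonsingular. Its determinant is analytic in $\zeta\in\R^K$. At $\zeta=0$, the matrix is $\partial\mu_d/\partial g=I-\Sigma_d\Sigma^{-1}$. It therefore suffices to show that $\Sigma_d\prec\Sigma$.

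Take $y$ with $y^\top\Sigma y=1$. The conditional density of $y^\top U$ is proportional to $\phi(s)k(s)$, where $k(s)=\Pr(U\in g+\mathcal C_d\mid y^\top U=s)$ is log-concave. By the contraction theorem of \citet{caffarelli}, such a law is that of $\tau(N)$, with $N$ standard normal and $\tau$ nondecreasing and $1$-Lipschitz. With $N'$ an independent copy of $N$, its variance is $\frac12E[(\tau(N)-\tau(N'))^2]\le1$.

Equality requires $\tau$ to be a translation. Then $k$ is a positive exponential function and, being bounded, is constant. But $\mathcal C_d$ contains no line, so one of $\pm\Sigma y$ strictly violates one of its defining inequalities. In that direction $k(s)\to0$. Hence the variance is less than one. \qed

\subsection{Proof of Proposition \ref{prop:hs}}

\paragraph{Part (i).}
Replacing $b$ by $b+\zeta$ reduces $\delta=1$ to $\delta=0$. For $\delta=0$, we use the geometry of Appendix \ref{A:three}, with the rays and sides opposite $\mathsf p,\mathsf c,\mathsf n$ labeled $0,1,2$. Both unobservables have unit variance, so $w_0=w_1=1$. Ray $2$ thus makes equal angles with the other two rays, and $\omega_2=(\omega_0+\omega_1)/2$ along any path of parameters.

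If the derivative of $H_0$ vanishes along the path, then \eqref{eq:rolle} holds for ray $0$. By Rolle's theorem and Lemma \ref{lem:plane}(ii), the $\omega_k$ are equal. Hence $\dot\rho=0$, and then $\dot a=\dot b=\dot\zeta=0$ because $S$ is nonsingular.

For properness, let the choice probabilities converge to a point of the stated set. By \eqref{eq:B1} and \eqref{eq:B2}, $a$ and $b$ are bounded, and $\zeta$ and $\sigma_{\mathsf{pc}}=\sqrt{2-2\rho}$ are of the same order as $\sigma_{\mathsf{pn}}=1$. So $\zeta$ stays in a compact subset of $(0,\infty)$, and $\rho$ stays away from $1$. If $\rho\to-1$ along a subsequence, the limiting model is ordered with $\mathsf n$ in the middle. The offer then leaves the share of $\mathsf c$ unchanged, a contradiction. The global inversion theorem gives the result.

\paragraph{Part (ii).}
Let $P_d(a,b)$ be the shares when neither offer is made, with $\rho$ suppressed. Let $w=(b-a)/\sqrt{2-2\rho}$. As coordinates for the data, we use the first three of the following quantities and the logarithm of the fourth:
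\begin{align*}
P_{\mathsf n|0}&=(1-\delta)P_{\mathsf n}(a,b)+\delta P_{\mathsf n}(a,b+\zeta),\\
P_{\mathsf p|0}&=(1-\delta)P_{\mathsf p}(a,b)+\delta P_{\mathsf p}(a,b+\zeta),\\
P_{\mathsf c|1}&=(1-\delta)P_{\mathsf c}(a+\zeta,b)+\delta P_{\mathsf c}(a+\zeta,b+\zeta),\\
P_{\mathsf n|1}&=(1-\delta)P_{\mathsf n}(a+\zeta,b)+\delta P_{\mathsf n}(a+\zeta,b+\zeta).
\end{align*}

We evaluate all derivatives at $\rho=0$. The share $P_{\mathsf p}$ is a bivariate normal distribution function at $(a,-w)$ with correlation $\sqrt{(1-\rho)/2}$. The derivative of such a function in its correlation is its density. This gives
\begin{align*}
dP_{\mathsf n}&=\bar\Phi(a)\bar\Phi(b)\,\big\{-h(a)\,da-h(b)\,db+h(a)h(b)\,d\rho\big\},\\
dP_{\mathsf p}&=\phi(a)\bar\Phi(b)\,\big\{da-\tfrac12h(b)\,d\rho\big\}+(\text{a multiple of }dw),\\
dw&=2^{-1/2}\big\{-da+db+\tfrac12(b-a)\,d\rho\big\}.
\end{align*}
The Jacobian determinant $\Delta(a,b)$ of $(P_{\mathsf n},P_{\mathsf p},w)$ in $(a,b,\rho)$ is therefore a positive multiple of
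\[
\det\begin{pmatrix}-h(a)&-h(b)&h(a)h(b)\\ 1&0&-h(b)/2\\ -1&1&(b-a)/2\end{pmatrix}
=\frac{h(b)}2\,\big(e(a)-e(b)\big).
\]
It has the sign of $b-a$.

Now fix $(a,b)$ and let $\zeta\to\infty$. Consider the four quantities
\[
P_{\mathsf n}(a,b+\zeta),\quad P_{\mathsf p}(a,b+\zeta),\quad P_{\mathsf c}(a+\zeta,b),\quad \Phi(w)-P_{\mathsf c}(a+\zeta,b+\zeta).
\]
Each is a nondegenerate bivariate normal distribution function with one argument tending to $-\infty$ linearly in $\zeta$. Their first derivatives in $(a,b,\rho,\zeta)$ are thus $O(\exp(-\epsilon\zeta^2))$ for some $\epsilon>0$. Up to errors of that order, the first three rows of the Jacobian are the gradients of $(1-\delta)P_{\mathsf n}(a,b)$, $(1-\delta)P_{\mathsf p}(a,b)$ and $\delta\Phi(w)$. None of these depends on $\zeta$.

By the formula for $dP_{\mathsf n}$, the entries of the fourth row are $O(\zeta^2)$. Its last entry satisfies $\partial_\zeta\log P_{\mathsf n|1}\le-h(a+\zeta)\le-1$ for large $\zeta$. Expanding along the last column,
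\[
\frac{1}{\partial_\zeta\log P_{\mathsf n|1}}\,
\det\frac{\partial(P_{\mathsf n|0},P_{\mathsf p|0},P_{\mathsf c|1},\log P_{\mathsf n|1})}{\partial(a,b,\rho,\zeta)}
\ \longrightarrow\ (1-\delta)^2\delta\,\phi(w)\,\Delta(a,b).
\]

For large $\zeta$, the determinant therefore has opposite signs at $(a,b)=(0,1)$ and $(a,b)=(1,0)$. The domain is connected, so it vanishes somewhere. Finally, a continuous injection from a connected open subset of $\R^4$ into $\R^4$ has the same local degree at every point. At a regular point, that degree is the sign of the Jacobian determinant. Hence $H_\delta$ is not injective. \qed

\end{document}
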